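# A Short Proof and a Sharp Correction of the Mode-Coupling Theorem for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. recently compared flow matching between two separated mixtures with flow matching between their unimodal templates, in terms of straightness, length, and the Lipschitz constant of the velocity. In this paper, we derive all three comparisons from one conditional-expectation identity, with no auxiliary lemma and no computation with densities. We obtain their straightness and length inequalities with the same hypotheses and constants. Two other clauses of the printed theorem are false, so it cannot be proved verbatim: the straightness constant need not be at most one, and the Euclidean Lipschitz constant can increase. We show that the Lipschitz comparison is an equality in the Mahalanobis norms of the modes. In the Euclidean norm it holds with a condition-number factor, which is optimal for every choice of covariances.

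## 1. Introduction

Flow matching (FM) [2–4] transports a source distribution to a target along a velocity field determined by a coupling of the two. For multimodal targets, Luo et al. [1] use a mixture source and pair samples within modes. Their main result [1, Theorem 3.1] bounds the complexity of the resulting flow by that of a unimodal flow.

This paper starts from one question: *what does an interpolated sample reveal about how it was drawn?* For separated convex modes, it reveals exactly the mode label and the position within that mode. The label is independent of the unimodal problem, so the velocity can be read off in one line.

Our contributions are: (1) **proving** the straightness and length inequalities of [1], and a corrected Lipschitz comparison, from this observation (Sec. 6.1); (2) **refuting** the two remaining clauses and showing that our Lipschitz factor is optimal (Theorem 3.2); and (3) **recovering** straightness and length constants of at most one for standardized targets (Corollary 3.3).

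**Table 1.** The assertions of [1, Theorem 3.1], under its own hypotheses.

| Assertion | Status |
|---|---|
| Straightness inequality with constant $C$ | Proved as stated |
| Length inequality | Proved as stated |
| $C\le1$ | False without a normalization; true if all $\Sigma_k\preceq I_d$ |
| $\mathrm{Lip}(u_t)\le\mathrm{Lip}(\tilde u_t)$ | False in general; an equality for isotropic modes or in Mahalanobis norms |

## 2. Technical Background and Related Work

### 2.1. Flow Matching with Mode Coupling

**Velocity fields.** A coupling $(Z_0,Z_1)$ has interpolant $Z_t=(1-t)Z_0+tZ_1$. Its FM velocity, the minimizer of the least-squares FM loss, is
$$u_t(z)=\mathbb E[Z_1-Z_0\mid Z_t=z].$$
We regard $u_t$ as a function on the support of $Z_t$. When it has a continuous version there, that version is unique and is the one we use.

**The model of [1].** Let $\tilde p,\tilde q$ be unimodal densities on $\mathbb R^d$ with mean zero and covariance $I_d$. Given means $\mu_k$ and positive definite matrices $\Sigma_k$ for $k\in[m]$, write
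$$A_k=\Sigma_k^{1/2},\qquad T_kx=\mu_k+A_kx,\qquad \|y\|_k=\|A_k^{-1}y\|.$$
Let $p_k,q_k$ be the images of $\tilde p,\tilde q$ under $T_k$. (The density formulas in [1] omit the normalizing factor $1/\det A_k$.) The source and target are $p=\frac1m\sum_kp_k$ and $q=\frac1m\sum_kq_k$.

**The two problems.** The mode coupling $\pi_{\rm mode}$ draws $Z_1\sim q$ and then $Z_0\sim p_{\hat k(Z_1)}$, where
$$\hat k(z)=\arg\min_j\|z-\mu_j\|_j.$$
This defines the multimodal generation problem (MGP), with velocity $u_t$. The unimodal generation problem (UGP) uses the independent coupling $\pi_{\rm ind}$ of $\tilde p$ and $\tilde q$, with velocity $\tilde u_t$.

### 2.2. Similar but Different Works

**The original proof.** The supplement of [1] opens with a lemma (its Lemma 6.1) that compares conditional laws to show that $\pi_{\rm mode}$ amounts to choosing a label and sampling independently within that mode. That description is theirs, as are the operator-norm estimates that produce the constants. We make the label and the unimodal samples the underlying random variables. The two problems then share a probability space, and we compare them sample by sample. Of the supplementary proof we consulted only this opening lemma, and we make no claim about its later steps.

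**Affine equivariance.** The closest general result is due to Hertrich, Chambolle and Delon [5, Theorem 2(i)]: applying an invertible map $x\mapsto Ax+b$ to both endpoints turns a velocity $v_t$ into $Av_t(A^{-1}(\cdot-b))$. This is the case $m=1$ of our identity. They also express Gaussian-mixture velocities as posterior-weighted averages [5, Theorem 5], and use disconnected supports to build counterexamples. Following that route, one would establish a mixture formula, show that its weights are zero or one, and transform each component. Our single conditioning step replaces these three steps and invokes none of their results.

**Other mixture analyses.** Ducotterd et al. [6] use a label-and-noise representation to reduce an isotropic Gaussian-mixture source to a standard Gaussian one. Ahamed et al. [7] show that anisotropy slows FM optimization, which is a different effect from the one in Theorem 3.2.

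## 3. Method

### 3.1. Our Construction

Take three independent random variables $K\sim\mathrm{Unif}[m]$, $X_0\sim\tilde p$ and $X_1\sim\tilde q$, and set
$$X_t=(1-t)X_0+tX_1,\qquad Z_t=T_KX_t.\tag{3.1}$$
The process $X_t$ is the UGP interpolant. We will see that $Z_t$ is the MGP interpolant and that $u_t(Z_t)=A_K\tilde u_t(X_t)$.

### 3.2. Theoretical Analysis

For a field $u_t$ and its random path $\gamma_t$, the three quantities of [1] are:

1. The *straightness*, $\ \mathbb E\big[\int_0^1\|u_t(\gamma_t)\|^2dt-\|\int_0^1u_t(\gamma_t)\,dt\|^2\big]$.
2. The *length*, $\ \mathrm{Len}=\mathbb E\int_0^1\|u_t(\gamma_t)\|\,dt$.
3. The *Lipschitz constant*, $\ \mathrm{Lip}(u_t)=\sup_z\|\nabla u_t(z)\|_{\rm op}$.

The notation of [1] allows $\gamma_t$ to be either the interpolant or the solution of $\dot\gamma_t=u_t(\gamma_t)$ started from the source. We cover both readings. In the second, the definitions presuppose that the trajectory is well defined; the proof shows that this holds for the MGP exactly when it holds for the UGP.

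The hypotheses are those of [1].

**Assumption 1.**

1. *The densities $\tilde p,\tilde q$ share a bounded convex support $\Omega$. The sets $\Omega_k=T_k\Omega$ are pairwise disjoint, and*
$$\|z-\mu_k\|_k<\inf_{y\in\Omega_j}\|z-y\|_j\qquad(z\in\Omega_k,\ j\ne k).\tag{3.2}$$
2. *For each $t\in(0,1)$, the field $\tilde u_t$ is Lipschitz and has a Jacobian everywhere in $\Omega$.*

Let $\mathrm{Lip}_*(u_t)$ be defined like $\mathrm{Lip}(u_t)$, but using on $\Omega_k$ the operator norm induced by $\|\cdot\|_k$, namely $M\mapsto\|A_k^{-1}MA_k\|_{\rm op}$. Put
$$C=\frac1m\sum_{k=1}^m\|\Sigma_k\|_{\rm op},\qquad \kappa=\max_k\|A_k\|_{\rm op}\|A_k^{-1}\|_{\rm op}.$$

**Theorem 3.1.** *Under Assumption 1:*

1. $\mathrm{Straightness}(p,q;\pi_{\rm mode})\le C\cdot\mathrm{Straightness}(\tilde p,\tilde q;\pi_{\rm ind})$.
2. $\mathrm{Len}(p,q;\pi_{\rm mode})\le\big(\frac1m\sum_k\|\Sigma_k\|_{\rm op}^{1/2}\big)\cdot\mathrm{Len}(\tilde p,\tilde q;\pi_{\rm ind})$.
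3. *For all $t\in(0,1)$,*
$$\mathrm{Lip}_*(u_t)=\mathrm{Lip}(\tilde u_t),\qquad \mathrm{Lip}(u_t)\le\kappa\,\mathrm{Lip}(\tilde u_t).$$
*Moreover, $\mathrm{Lip}(u_t)=\mathrm{Lip}(\tilde u_t)$ if every $A_k$ commutes with every $\nabla\tilde u_t(x)$, and in particular if every $\Sigma_k$ is a multiple of $I_d$.*

The proof is in Sec. 6.1. The printed theorem of [1] also asserts that $C\le1$, and it has $1$ in place of $\kappa$. The next result shows that neither assertion can be kept.

**Theorem 3.2.** *Let $d\ge2$, and let $\Sigma_1,\dots,\Sigma_m$ be any positive definite matrices. There are means $\mu_k$ and log-concave densities $\tilde p,\tilde q$, with mean zero and covariance $I_d$, such that Assumption 1 holds and*
$$\mathrm{Lip}(u_{1/2})=\kappa\,\mathrm{Lip}(\tilde u_{1/2})>0.$$

The proof is in Sec. 6.2. Since the covariances are arbitrary, Assumption 1 allows every positive value of $C$. Also, for given covariances, the printed Lipschitz inequality holds for all admissible $\tilde p,\tilde q$ and means *if and only if* every mode is isotropic.

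For straightness and length, the intended conclusion that the MGP is no worse than the UGP survives once the target is standardized.

**Corollary 3.3.** *Let Assumption 1 hold, and put $\lambda=\|\frac1m\sum_k\Sigma_k\|_{\rm op}\le C$. Items 1 and 2 of Theorem 3.1 also hold with the constants $\lambda$ and $\sqrt\lambda$, respectively. If $\mathrm{Cov}(q)\preceq I_d$, then $\lambda\le1$.*

The proof is in Sec. 6.3.

## 4. Examples

**Both clauses fail.** Apply Theorem 3.2 with $d=m=2$ and $\Sigma_1=\Sigma_2=\mathrm{diag}(2,\frac12)$. Then $C=2$, and the Lipschitz constant doubles at $t=\frac12$. The determinants equal one, so the omitted normalizing factor plays no role.

**Small modes do not repair the Lipschitz clause.** With $\Sigma_1=\Sigma_2=\varepsilon\,\mathrm{diag}(1,\frac14)$, we get $C=\varepsilon$, and the Lipschitz constant still doubles.

**Aligned modes lose nothing.** Suppose that the $\Sigma_k$ are diagonal and that $\tilde p,\tilde q$ are product densities in the same coordinates. Then $\nabla\tilde u_t$ is diagonal, so $\mathrm{Lip}(u_t)=\mathrm{Lip}(\tilde u_t)$.

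## 5. Conclusion

Under the assumptions of [1], the multimodal flow is the unimodal flow viewed through an independent random affine map. Velocities are multiplied by $A_K$, which gives the straightness and length bounds. Jacobians are conjugated by $A_K$, which preserves their size in the norm of the mode but can enlarge their Euclidean norm by the factor $\kappa$. These corrections do not affect the experimental findings of [1].

## 6. Proofs

### 6.1. Proof of Theorem 3.1

**The identity.** Use the variables in (3.1). Convexity gives $0=\mathbb EX_0\in\Omega$, so $\mu_j\in\Omega_j$, and (3.2) yields $\hat k(Z_1)=K$. Thus $Z_0=T_{\hat k(Z_1)}X_0$ with $X_0$ independent of $Z_1\sim q$, which is the mode coupling. Its interpolant is $Z_t$ because $T_K$ is affine.

Since $X_t\in\Omega$ and the $\Omega_k$ are disjoint, $Z_t$ and $(K,X_t)$ determine each other. As $K$ is independent of $(X_0,X_1)$,
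$$\boxed{\,u_t(Z_t)=\mathbb E\big[A_K(X_1-X_0)\mid K,X_t\big]=A_K\,\tilde u_t(X_t).\,}$$
The support of $X_t$ is $(1-t)\Omega+t\Omega=\Omega$, so the continuous version of $u_t$ is
$$u_t(T_kx)=A_k\tilde u_t(x)\qquad(x\in\Omega,\ k\in[m]).\tag{6.1}$$

**Items 1 and 2.** If $\gamma_t$ is the UGP path, then $T_K\gamma_t$ is the MGP path. For interpolants this is (3.1). For ODE trajectories, (6.1) says that $T_k$ matches solutions in $\Omega$ with solutions in $\Omega_k$, and a continuous path in the support cannot pass between the disjoint compact sets $\Omega_k$.

The velocities along the two paths are therefore $v_t=\tilde u_t(\gamma_t)$ and $A_Kv_t$, with $v$ independent of $K$. Put $\bar v=\int_0^1v_t\,dt$. Writing straightness as a variance in time, as in [3], we get
$$
\begin{aligned}
\mathrm{Straightness}(p,q;\pi_{\rm mode})&=\mathbb E\int_0^1\|A_K(v_t-\bar v)\|^2dt\le\mathbb E\|A_K\|_{\rm op}^2\cdot\mathbb E\int_0^1\|v_t-\bar v\|^2dt,\\
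\mathrm{Len}(p,q;\pi_{\rm mode})&=\mathbb E\int_0^1\|A_Kv_t\|\,dt\le\mathbb E\|A_K\|_{\rm op}\cdot\mathbb E\int_0^1\|v_t\|\,dt.
\end{aligned}\tag{6.2}
$$
These are the two claims, since $\|A_k\|_{\rm op}^2=\|\Sigma_k\|_{\rm op}$.

**Item 3.** Differentiating (6.1) gives
$$\nabla u_t(T_kx)=A_k\,\nabla\tilde u_t(x)\,A_k^{-1}.\tag{6.3}$$
Each assertion follows by taking the relevant norm and then the supremum over $k$ and $x$. ∎

### 6.2. Proof of Theorem 3.2

By (6.3), we need a Jacobian that sends the shortest axis of a mode to its longest axis. We obtain one by running a one-dimensional problem forward in one coordinate and backward in another.

**Step 1: two densities.** We use the standard device of perturbing a density by an orthogonal polynomial, which preserves its low moments. On $[-1,1]$, let
$$f_\pm(s)=\tfrac34(1-s^2)\big(1\pm h(s)\big),\qquad h(s)=\frac{7s^3-3s}{30},$$
and let $f_\pm=0$ elsewhere. On $[-1,1]$ we have $|h|\le\frac2{15}$ and $|h''|\le\frac75$. Hence, on $(-1,1)$, $f_\pm$ is positive and
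$$(\log f_\pm)''\le-2+\frac{7/5}{13/15}<0.$$
The formula $\frac34\int_{-1}^1(1-s^2)s^{2n}ds=\frac3{(2n+1)(2n+3)}$ shows that $f_\pm$ has mass $1$, mean $0$, variance $\frac15$, and third moment $\pm\frac4{1575}$.

**Step 2: their velocity is $C^1$.** Let $\xi\sim f_-$ and $\eta\sim f_+$ be independent, and fix $t\in(0,1)$. For $|s|<1$,
$$w_t(s):=\mathbb E[\eta-\xi\mid(1-t)\xi+t\eta=s]=\frac{\int\frac{y-s}{1-t}\,f_+(y)\,f_-\big(\frac{s-ty}{1-t}\big)\,dy}{\int f_+(y)\,f_-\big(\frac{s-ty}{1-t}\big)\,dy}.$$
The denominator is positive, because its integrand is positive near $y=s$. The function $f_-$ is Lipschitz on $\mathbb R$ and $C^1$ away from $\pm1$, so both integrals are $C^1$ in $s$ by dominated convergence.

For $|1-2t|<s<1$, the integrals run over $\frac{s-1+t}{t}\le y\le1$ and have polynomial integrands. So $w_t$ is a rational function there. Since $|w_t|\le2$, it has no pole at $s=1$. The same reasoning applies at $s=-1$, and thus $w_t\in C^1[-1,1]$.

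The trajectories of $w_t$ are also well defined. The distribution function $F_t$ of $(1-t)\xi+t\eta$ satisfies $\partial_tF_t+w_t\,\partial_sF_t=0$, so the unique trajectory from $s\in(-1,1)$ is $F_t^{-1}(F_0(s))$.

**Step 3: $w_{1/2}$ is not constant.** Let $M=(\xi+\eta)/2$. Then $\mathbb E\,w_{1/2}(M)=0$, whereas
$$4\,\mathbb E\big[w_{1/2}(M)M^2\big]=\mathbb E\big[(\eta-\xi)(\eta+\xi)^2\big]=\mathbb E\eta^3-\mathbb E\xi^3\ne0.$$
Hence $L=\max_{[-1,1]}|w_{1/2}'|$ is positive. Let $s_*$ attain this maximum.

**Step 4: the unimodal problem.** Choose an index $\ell$ attaining $\kappa$. Let $e_+,e_-$ be orthonormal eigenvectors of $A_\ell$ for its largest and smallest eigenvalues $a_+,a_-$, so that $\kappa=a_+/a_-$. Work in orthonormal coordinates in which $e_\pm=(1,\pm1,0,\dots,0)/\sqrt2$.

With mutually independent $\xi_i\sim f_-$ and $\eta_i\sim f_+$, let $\tilde p,\tilde q$ be the laws of
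$$X_0=\sqrt5\,(\xi_1,\eta_2,\xi_3,\dots,\xi_d),\qquad X_1=\sqrt5\,(\eta_1,\xi_2,\eta_3,\dots,\eta_d).$$
Both laws are log-concave, hence unimodal. They have mean zero, covariance $I_d$, and support $\Omega=[-\sqrt5,\sqrt5]^d$. By independence of the coordinates,
$$\tilde u_t(\sqrt5\,s)=\sqrt5\,\big(w_t(s_1),\,-w_{1-t}(s_2),\,w_t(s_3),\dots,w_t(s_d)\big).$$
Step 2 now gives the second part of Assumption 1. The Jacobian is diagonal, so $\mathrm{Lip}(\tilde u_{1/2})=L$.

Take $\mu_k=kNe_+$. The left side of (3.2) is bounded independently of $N$, while the right side tends to infinity with $N$, uniformly in $z\in\Omega_k$. For large $N$, the sets $\Omega_k$ are therefore disjoint and (3.2) holds.

**Step 5: the factor $\kappa$.** At $x_*=\sqrt5\,(s_*,\dots,s_*)$,
$$\nabla\tilde u_{1/2}(x_*)=\pm L\,\mathrm{diag}(1,-1,1,\dots,1),$$
which sends $e_-$ to $\pm Le_+$. By (6.3),
$$\nabla u_{1/2}(T_\ell x_*)\,e_-=\pm L\,\frac{a_+}{a_-}\,e_+.$$
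Thus $\mathrm{Lip}(u_{1/2})\ge\kappa L$. By continuity of the Jacobian, this remains true if the supremum is taken over interior points only. Theorem 3.1 gives the reverse inequality. ∎

### 6.3. Proof of Corollary 3.3

Let $\bar\Sigma=\frac1m\sum_k\Sigma_k$. For every fixed vector $y$,
$$\big(\mathbb E\|A_Ky\|\big)^2\le\mathbb E\|A_Ky\|^2=y^\top\bar\Sigma y\le\lambda\|y\|^2.$$
Averaging over $K$ first in the two equalities of (6.2) gives the constants $\lambda$ and $\sqrt\lambda$. Finally, $\mathrm{Cov}(q)=\bar\Sigma+\mathrm{Cov}(\mu_K)\succeq\bar\Sigma$, so $\mathrm{Cov}(q)\preceq I_d$ implies $\lambda\le1$. ∎
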